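\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\NP}{\mbox{{\sf NP}}}
\newcommand{\Wone}{\mbox{{\sf W[1]}}}

\title{Choosing Critical Nodes to Make an Edge Popular}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Mathematics of computing~Graph algorithms}
\keywords{Popular matching, critical nodes, stable matching, vertex cover}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
Consider a bipartite graph on $n$ men and women with $m$ edges, in which every node ranks its neighbours strictly. If a set $C$ of nodes is declared {\em critical}, then only the matchings that cover $C$ are feasible. An edge is {\em $C$-popular} if it lies in a feasible matching that loses no election against another feasible matching. For a given set $C$ of men, this can be tested in polynomial time \cite{CN22}.

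We ask which sets $C$ make a given edge $C$-popular. The answer depends on the numbers $\alpha$ and $\beta$ of men and women that a stable matching leaves unmatched. Among sets of men, the solutions form a union of at most $2n^{\alpha}$ intervals of the Boolean lattice, which we compute in $n^{\alpha+O(1)}$ time. If $\alpha=0$, critical men do not change the set of popular edges. If $\beta=0$, the existence of a solution can be decided in $O(nm)$ time, but the size of a smallest one is \NP-hard to approximate within $n^{1-\varepsilon}$. If $\beta=1$, existence is already \NP-complete, and \Wone-hard with parameter $\alpha$.

When nodes of both sides may be critical, we find a smallest solution in $n^{\alpha+\beta+O(1)}$ time. In this setting we also show that the critical sets which admit a perfect popular feasible matching, if there are any, are exactly the vertex covers of a bipartite graph that can be computed in polynomial time. With maximum matchings in place of perfect ones, finding a smallest such set is \NP-hard.
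\end{abstract}

\section{Introduction}
A {\em marriage instance} is a bipartite graph $G=(A\cup B,E)$ of men $A$ and women $B$, together with a strict ranking of the neighbours of each node. Every node would rather be matched than unmatched. We write $V=A\cup B$, $n=|V|$ and $m=|E|$, and $M(v)$ denotes the partner of $v$ in a matching $M$. An edge {\em blocks} $M$ if both its ends prefer it to what they get in $M$, and $M$ is {\em stable} if no edge blocks it. Stable matchings exist \cite{GS62}, and all of them cover the same nodes \cite{GS85}. Throughout, $\alpha$ and $\beta$ are the numbers of men and of women that they leave unmatched.

In an election between two matchings, each node votes for the one it prefers and abstains if it is indifferent. A matching that loses no election is {\em popular} \cite{G75}. A planner who needs certain nodes to be matched can declare them critical, which removes some matchings from the elections \cite{NN17,NNRS21,Kavitha21}.

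\begin{definition}[$C$-popular matching and edge]
Let $C\subseteq V$. A matching is {\em feasible} for $C$ if it covers $C$. It is {\em $C$-popular} if it is feasible and loses no election against a feasible matching. An edge is {\em $C$-popular} if some $C$-popular matching contains it. For $C=\emptyset$ we simply say {\em popular}.
\end{definition}

Cseh and Kavitha \cite{CK18} showed how to test whether an edge is popular. Chatterjee and Nimbhorkar \cite{CN22}, who call $C$-popular matchings {\em popular feasible matchings}, extended the test to any given set $C\subseteq A$.

The critical set is itself a decision of the planner, and it affects which pairs can be formed. For example, let a woman $b$ prefer $a$ to $a'$, and let there be no other nodes. Declaring $a'$ critical makes $(a',b)$ popular and makes $(a,b)$ unpopular. So enlarging $C$ can both create and destroy popular edges. We therefore ask: given an edge $e$, which sets $C$ make it $C$-popular, and how small can such a set be? To our knowledge this question has not been studied.

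\subsection{Our contributions}
Let $K$ be the set of nodes that may be declared critical. We consider $K=A$, which is the model of \cite{CN22}, and $K=V$. Our main result describes all the solutions.

\begin{theorem}\label{thm:main}
Let $K=A$ and $\delta=\alpha$, or let $K=V$ and $\delta=\alpha+\beta$. Given an edge $e$, we can compute in $n^{\delta+O(1)}$ time at most $2n^{\delta}$ triples $(U,Z,H)$, where $U$ and $Z$ are disjoint subsets of $K$ and $H$ is a graph whose edges join men to women of $K\setminus(U\cup Z)$, with the following property. For $C\subseteq K$, the edge $e$ is $C$-popular if and only if, for one of the triples,
\[ C\cap U=\emptyset,\qquad Z\subseteq C,\qquad\text{and $C$ covers every edge of $H$.} \]
A smallest such $C$, if one exists, can be found within the same time.
\end{theorem}

If $K=A$ then $H$ has no edges, so each triple describes the interval $Z\subseteq C\subseteq A\setminus U$. For fixed $\alpha\ge2$, as many as $\Omega(n^{\alpha-1})$ intervals may be needed (Remark~\ref{rem:count}). We can say more when stable matchings cover one side.

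\begin{theorem}\label{thm:rigid}
If $\alpha=0$ then, for every $C\subseteq A$, the $C$-popular edges are exactly the popular edges. If $\alpha=\beta=0$, this holds for every $C\subseteq V$.
\end{theorem}

\begin{theorem}\label{thm:women}
If $\beta=0$, we can decide in $O(nm)$ time whether a given edge is $C$-popular for some $C\subseteq V$. If it is, the algorithm returns such a set with $C\subseteq A$.
\end{theorem}

The next theorem shows that the exponent in Theorem~\ref{thm:main} is close to optimal. It also shows that Theorem~\ref{thm:women} extends neither to one unmatched woman nor to smallest solutions, under the usual complexity assumptions.

\begin{theorem}\label{thm:hard}
The following hold both for $K=A$ and for $K=V$.
\begin{enumerate}
\item On instances with $\beta=1$, deciding whether a given edge is $C$-popular for some $C\subseteq K$ is \NP-complete, and \Wone-hard with parameter $\alpha$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be done in $\psi(\alpha)\,n^{o(\alpha/\log\alpha)}$ time for any computable $\psi$.
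\item On instances with $\beta=0$ in which such a set exists, its smallest size is \NP-hard to approximate within a factor $n^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

If the planner also wants everybody to be matched, then a single graph describes all the solutions, whatever $\alpha$ and $\beta$ are. Moreover, any number of edges can be forbidden, and hence any number can be forced.

\begin{theorem}\label{thm:perfect}
Let $F\subseteq E$, and let $\mathcal C$ be the family of sets $C\subseteq V$ for which $F$ contains a perfect $C$-popular matching of $G$. In polynomial time we can either conclude that $\mathcal C$ is empty, or compute a bipartite graph $H$ with sides $A$ and $B$ whose vertex covers are exactly the members of $\mathcal C$. Up to isolated nodes, every bipartite graph occurs as $H$.
\end{theorem}

Suppose $\mathcal C$ is not empty. By K\H{o}nig's theorem, the least number of critical nodes needed is the size of a maximum matching in $H$. If only men may be critical, there is a unique minimal solution, namely the set of men that are not isolated in $H$. Perfection is essential here.

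\begin{theorem}\label{thm:maximum}
For $K=A$ and for $K=V$, it is \NP-hard to find a smallest $C\subseteq K$ for which some maximum matching of $G$ is $C$-popular.
\end{theorem}

\subsection{Overview of our algorithm}
Popularity is certified by assigning levels to the nodes. The set $C$ enters the certificate only by exempting its members from a bound: non-critical men must be at low levels, and non-critical women at high levels. The algorithm of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item Guess the set $U$ of unmatched nodes of $K$, and one of two types of certificate.
\item Drop the bounds of all the other nodes of $K$. The matchings that contain $e$, together with their levels, now form a lattice of stable matchings in a multigraph.
\item Put a node in $Z$ if its bound cannot be restored. Join a man and a woman in $H$ if their bounds can be restored separately but not together.
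\end{enumerate}
The lattice operations take minima and maxima of levels. It follows that single nodes and pairs are the only obstructions to restoring a set of bounds.

\subsection{Related Results}
Stable matchings are popular matchings of minimum size \cite{HK13}. Levels were used in \cite{Kavitha14} to find large popular matchings, and in \cite{NN17,NNRS21,Kavitha21} to handle lower quotas and critical nodes. Kavitha \cite{Kavitha21icalp} used LP duality to represent the matchings that are popular among maximum matchings as stable matchings of a larger instance. Our multigraph is of the kind used by Kavitha and Makino \cite{KM24}. Deciding whether a popular matching contains two given edges is \NP-hard \cite{FKPZ19}. In all of these works the feasible matchings are determined by the input.

Boehmer et al.\ \cite{BBHN21} studied how to make a pair stable by modifying the instance. Doing so with the fewest deleted agents takes polynomial time, whereas doing so by adding agents is \NP-complete even without a budget. Our hardness proofs, like theirs, start from a clique problem. They also relate bipartite vertex cover to making a {\em given} matching stable by reordering lists. B\'erczi-Kov\'acs and Szab\'o \cite{BS26} studied how to make a given matching popular by changing the lists of few nodes. This is \NP-hard, but takes polynomial time for maximum matchings in bipartite graphs. In our problem the nodes and their lists stay fixed, and the matching is not given.

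{\bf A comparison with \cite{CN22}:} The algorithm of \cite{CN22} tests one critical set, and we describe all the sets that pass the test. Our two types of certificate correspond to the two auxiliary instances of that paper. Lemma~\ref{lem:round} says that these two types account for every $C$-popular edge. In substance it is due to \cite{CK18} for $C=\emptyset$ and to \cite{CN22} for $C\subseteq A$. We need it for critical nodes on both sides, and prove it by the fixed-point method of Adachi \cite{Adachi00} and Fleiner \cite{Fleiner03}.

\subsection{Organization of the paper}
Section~\ref{sec:red} reduces $C$-popularity to stability. Section~\ref{sec:algo} proves Theorems~\ref{thm:main}, \ref{thm:perfect}, \ref{thm:rigid} and~\ref{thm:women}, in this order. Section~\ref{sec:hard} proves Theorems~\ref{thm:hard} and~\ref{thm:maximum}. The given edge is always $e=(a^*,b^*)$.

\section{The Reduction}\label{sec:red}
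\begin{definition}[Edge labels and level functions]
Let $M$ be a matching. Each end of an edge $(a,b)\notin M$ labels the edge $+1$ if it prefers the edge to what it gets in $M$, and $-1$ otherwise. Let $\wt_M(a,b)\in\{-1,0,1\}$ be half the sum of the two labels, and let $\wt_M$ be $0$ on $M$. A {\em level function} for $M$ is a map $\lambda:V\to\mathbb R$ with $\lambda(a)=\lambda(b)$ for all $(a,b)\in M$ and
\[ \lambda(b)-\lambda(a)\ \ge\ \wt_M(a,b)\qquad\text{for all }(a,b)\in E. \]
\end{definition}

A level function remains one if we add a constant, round all its values down, or round all its values up. We can also {\em close a gap}: if an integer level function does not take the value $j\in\mathbb Z$, we may lower all the values above $j$ by one, or raise all the values below $j$ by one. Indeed, no edge joins a man above $j$ to a woman below $j$, and an edge from a man below $j$ to a woman above $j$ keeps a difference of at least $1$.

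\subsection{Certificates of popularity}
The first lemma follows from the usual duality argument, see e.g.\ \cite{Kavitha21icalp}.

\begin{lemma}\label{lem:dual}
A matching $M$ that is feasible for $C$ is $C$-popular if and only if it has a level function $\lambda:V\to\frac12\mathbb Z$ such that unmatched nodes have level $0$, men outside $C$ have level at most $\frac12$, and women outside $C$ have level at least $-\frac12$.
\end{lemma}
\begin{proof}
Take a variable $x_{ab}\ge0$ with profit $2\wt_M(a,b)$ for each edge. Take a variable $x_v\ge0$ for each $v\notin C$, with profit $-1$ if $M$ covers $v$ and $0$ otherwise. Require the variables at each node to sum to $1$. The integer solutions are the feasible matchings $N$, and the profit of $N$ is its number of votes minus that of $M$. The constraint matrix is totally unimodular, so $M$ is $C$-popular exactly when the maximum profit is $0$.

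By duality and total unimodularity, this holds exactly when there is $y\in\mathbb Z^V$ with $\sum_v y_v=0$, with $y_a+y_b\ge2\wt_M(a,b)$ for each edge, and with $y_v$ at least the profit of $x_v$ for each $v\notin C$. Given these inequalities, the sum is $0$ exactly when $y_a+y_b=0$ on $M$ and $y_v=0$ at unmatched nodes. Now substitute $\lambda(a)=-y_a/2$ for men and $\lambda(b)=y_b/2$ for women.
\end{proof}

\begin{lemma}\label{lem:size}
A $C$-popular matching leaves at most $\alpha$ men and at most $\beta$ women unmatched.
\end{lemma}
\begin{proof}
Suppose a $C$-popular matching $M$ is smaller than a stable matching $S$. Then some component $\rho$ of $M\oplus S$ is an $M$-augmenting path, with $k$ edges of $M$, say. The matching $M\oplus\rho$ is feasible. Both ends of $\rho$ vote for it. So does at least one end of each of the $k$ edges, since none of them blocks $S$. Thus $M$ gets at most $k$ votes against at least $k+2$, a contradiction.
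\end{proof}

\begin{definition}[$\tau$-certificate]
Let $\tau\in\{0,1\}$ and let $M$ be feasible for $C$. A {\em $\tau$-certificate} for $(M,C)$ is an integer level function for $M$ such that
\begin{enumerate}
\item unmatched men have level $\tau$, and unmatched women have level $0$;
\item men outside $C$ have level at most $\tau$, and women outside $C$ have level at least $0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
If $(M,C)$ has a $\tau$-certificate, then $M$ is $C$-popular, and $(M,C)$ has a $\tau$-certificate with values in $[-n,n]$.
\end{lemma}
\begin{proof}
Subtract $\tau/2$ from all levels, and then reset the unmatched nodes to $0$. The reset can only lower men and raise women, so we obtain a function as in Lemma~\ref{lem:dual}. For the second claim, close the gaps at $j\ge2$ by lowering and those at $j\le-1$ by raising. This preserves both conditions. Since $|M|\le n/2$, the resulting values lie in $[-n/2,1+n/2]$.
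\end{proof}

\subsection{Reduction from $G$ to $G[c,f]$}
Give each man $a$ an integer {\em ceiling} $c(a)$ and each woman $b$ an integer {\em floor} $f(b)$. The multigraph $G[c,f]$ on $V$ has a {\em copy} $(a,b,i)$ of each edge $(a,b)$ at every integer level $i$ with $f(b)\le i\le c(a)$. Men prefer lower levels and women prefer higher levels. Within a level, nodes follow their lists in $G$.

The {\em image} of a matching $X$ of $G[c,f]$ is the matching of $G$ obtained by forgetting the levels. Let $\lambda_X(v)$ be the level of the copy that covers $v$. For unmatched nodes put $\lambda_X(a)=c(a)$ and $\lambda_X(b)=f(b)$.

\begin{lemma}\label{lem:stable}
$X$ is stable in $G[c,f]$ if and only if $\lambda_X$ is a level function for its image $M$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_X$. A copy of an edge of $M$ cannot block, as its ends rank the levels in opposite orders. Let $(a,b)\notin M$, and let $\eta_a,\eta_b\in\{0,1\}$ indicate which ends label it $-1$. Then $\wt_M(a,b)=1-\eta_a-\eta_b$. Both ends prefer $(a,b,i)$ to what they have exactly when
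\begin{equation}\label{eq:block}
\lambda(b)+\eta_b\ \le\ i\ \le\ \lambda(a)-\eta_a .
\end{equation}
Any such $i$ lies between $f(b)$ and $c(a)$, and one exists exactly when $\lambda(b)-\lambda(a)<\wt_M(a,b)$.
\end{proof}

We use three known facts about bipartite multigraphs with strict preferences. See \cite{GI89} for simple graphs, and \cite{Fleiner03,CF05} for parallel edges.
\begin{description}
\item[(F1)] A stable matching can be found in linear time, and all stable matchings cover the same nodes.
\item[(F2)] Let $X$ and $Y$ be stable. Giving each man the better of his two edges yields a stable matching $X\wedge Y$, in which each woman has the worse of hers. Exchanging ``better'' and ``worse'' yields a stable matching $X\vee Y$.
\item[(F3)] A stable matching of minimum weight can be found in polynomial time. In particular, we can test whether some stable matching avoids a given set of edges.
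\end{description}
In $G[c,f]$, fact (F2) gives, at every node,
\begin{equation}\label{eq:minmax}
\lambda_{X\wedge Y}=\min(\lambda_X,\lambda_Y),\qquad \lambda_{X\vee Y}=\max(\lambda_X,\lambda_Y).
\end{equation}

\subsection{Surjectivity on edges}
The levels in Lemma~\ref{lem:dual} are half-integral. We now make them integral, changing the matching if necessary but keeping one prescribed edge.

\begin{lemma}\label{lem:round}
If $e$ is $C$-popular, then $e$ lies in a matching $M'$ such that $(M',C)$ has a $0$-certificate or a $1$-certificate.
\end{lemma}
\begin{proof}
Let $M$ be a $C$-popular matching containing $e$, and take $\lambda$ from Lemma~\ref{lem:dual}. Choose $\tau\in\{0,1\}$ so that $\mu=\lambda+\tau/2$ is an integer at $a^*$. Both $\mu^-=\lfloor\mu\rfloor$ and $\mu^+=\lceil\mu\rceil$ are level functions for $M$. Put $c(a)=\tau$ and $f(b)=0$ for nodes outside $C$, and put $c(a)=\mu^+(a)$ and $f(b)=\mu^-(b)$ for nodes in $C$. The bounds on $\lambda$ give
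\begin{equation}\label{eq:bounds}
\mu^-(a)\le c(a)\quad\text{and}\quad f(b)\le\mu^+(b)\qquad\text{for all }a\in A,\ b\in B.
\end{equation}
Nodes unmatched in $M$ have $\mu=\tau/2$, so they too satisfy $c(a)=\mu^+(a)$ and $f(b)=\mu^-(b)$.

A {\em position} of a node $v$ is a pair $(i,u)$, where $i\in\mathbb Z$ and $u$ is a neighbour of $v$ or the symbol $\bot$ for being unmatched. Positions are ranked like copies, with $\bot$ last within each level. We write $\succeq$ for ``at least as good as'', and compare vectors of positions node by node. A copy is regarded as a position of each of its ends. The {\em default} positions are $(c(a),\bot)$ and $(f(b),\bot)$.

Let $x^{\pm}(v)=(\mu^{\pm}(v),M(v))$, with $M(v)=\bot$ for unmatched $v$. Let $x^\pm_A$ and $x^\pm_B$ be the restrictions to men and to women. By the calculation in \eqref{eq:block}, no copy is strictly better than $x^+$ for both its ends. A copy that equals $x^+$ at one end equals it at the other. The same holds for $x^-$. Hence, for either sign:
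\begin{quote}
$(*)$ A copy that is at least as good as $x^\pm$ for one end is at most as good as $x^\pm$ for the other end.
\end{quote}

Let $p$ be a vector of men's positions. Define $Q(p)(b)$ as the best position for $b$ among her default and the copies $(a,b,i)$ of $G[c,f]$ that $a$ likes at least as much as $p(a)$. Define $\Phi(p)(a)$ as the best position for $a$ among his default and the copies $(a,b,i)$ of $G[c,f]$ that $b$ likes at least as much as $Q(p)(b)$. The map $Q$ reverses $\succeq$, and $\Phi$ preserves it.

{\em Step 1: $\Phi(x^+_A)\succeq x^+_A$.} By $(*)$ and \eqref{eq:bounds}, $x^+_B\succeq Q(x^+_A)$. So if $x^+(a)$ is a copy of $G[c,f]$, it is a candidate for $\Phi(x^+_A)(a)$. If it is not, then $a$ is unmatched in $M$ or $\mu^+(a)>c(a)$. In both cases his default is at least as good as $x^+(a)$.

{\em Step 2: $x^-_A\succeq\Phi(x^-_A)$.} If $x^-(b)$ is a copy of $G[c,f]$, it is a candidate for $Q(x^-_A)(b)$. If it is not, then $b$ is unmatched in $M$ or $\mu^-(b)<f(b)$, and her default is at least as good as $x^-(b)$. Thus $Q(x^-_A)\succeq x^-_B$. The claim now follows from $(*)$ and \eqref{eq:bounds}.

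{\em Step 3: the fixed point.} We have $x^-_A\succeq x^+_A$, and there are finitely many vectors between the two. By Steps 1 and 2, iterating $\Phi$ from $x^-_A$ reaches a fixed point $p$ with $x^-_A\succeq p\succeq x^+_A$. Put $q=Q(p)$, so that $q\succeq Q(x^-_A)\succeq x^-_B$.

If $p(a)$ is a copy $g=(a,b,i)$, then $b$ likes $g$ at least as much as $q(b)$, and $g$ is a candidate for $q(b)$. Hence $q(b)=g$. The converse holds in the same way. So $p$ and $q$ describe a matching $X$ of $G[c,f]$, whose unmatched nodes are those at their defaults. A copy $(a,b,i)$ that $a$ prefers to $p(a)$ is a candidate for $q(b)$, so $X$ is stable.

For a man in $C$ the position $x^+(a)$ is strictly better than the default, and for a woman in $C$ so is $x^-(b)$. Hence $X$ covers $C$. Since $x^-(a^*)=x^+(a^*)$, the image $M'$ of $X$ contains $e$. By Lemma~\ref{lem:stable} and the choice of $c$ and $f$, the function $\lambda_X$ is a $\tau$-certificate for $(M',C)$.
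\end{proof}

\section{The Algorithms}\label{sec:algo}
Theorems~\ref{thm:main} and~\ref{thm:perfect} rest on one lemma. Fix $F\subseteq E$, $D\subseteq V$ and $\tau\in\{0,1\}$. Put $c(a)=n$ and $f(b)=-n$ for nodes in $D$, and put $c(a)=\tau$ and $f(b)=0$ for the other nodes. Let $\mathcal L$ be the set of stable matchings of $G[c,f]$ that cover $D$ and whose images lie in $F$.

We say that $X\in\mathcal L$ {\em spares} a man $a$ if $\lambda_X(a)\le\tau$, and spares a woman $b$ if $\lambda_X(b)\ge0$. Nodes outside $D$ are always spared. A set $C\subseteq D$ is {\em good} if some $X\in\mathcal L$ spares all of $D\setminus C$. In that case $\lambda_X$ is a $\tau$-certificate for the image of $X$ and the set $C$, so the image is $C$-popular.

\begin{lemma}\label{lem:cover}
In polynomial time we can decide whether $\mathcal L$ is empty. If it is not, we can compute a set $Z\subseteq D$ and a graph $H$ whose edges join men to women of $D\setminus Z$, such that $C\subseteq D$ is good if and only if $Z\subseteq C$ and $C$ covers every edge of $H$.
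\end{lemma}

We first derive the main theorem, and prove the lemma in Section~\ref{sec:pairs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ consist of $e$ and all the edges not incident to $a^*$. For each $\tau\in\{0,1\}$ and each $U\subseteq K\setminus\{a^*\}$ with $|U|\le\delta$, apply Lemma~\ref{lem:cover} with $D=K\setminus U$. Output $(U,Z,H)$ if $\mathcal L\neq\emptyset$. There are at most $2n^\delta$ choices of $(U,\tau)$.

A set $C$ that satisfies the conditions for some triple is good. So there is a $C$-popular matching inside $F$ that covers $D$. It contains $e$ because $a^*\in D$.

Conversely, let $e$ be $C$-popular with $C\subseteq K$. By Lemmas~\ref{lem:round} and~\ref{lem:cert}, some $C$-popular matching $M\ni e$ has a $\tau$-certificate $\lambda$ with values in $[-n,n]$. Let $U$ be the set of nodes of $K$ that $M$ leaves unmatched. Then $U$ avoids $C$ and $a^*$, and $|U|\le\delta$ by Lemma~\ref{lem:size}. All nodes outside $D=K\setminus U$ are outside $C$, and all nodes in $D$ are matched. Hence placing each edge of $M$ at its level gives a matching $X$ of $G[c,f]$ with $\lambda_X=\lambda$. By Lemma~\ref{lem:stable}, $X\in\mathcal L$. It spares $D\setminus C$, so $C$ is good.

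A smallest solution for one triple is $Z$ together with a minimum vertex cover of the bipartite graph $H$. We return the smallest of these sets.
\end{proof}

\subsection{Obstructions have size at most two}\label{sec:pairs}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $Z$ be the set of nodes that no member of $\mathcal L$ spares. Join a man and a woman of $D\setminus Z$ in $H$ if no member of $\mathcal L$ spares both. By (F1), one stable matching tells us whether all of them cover $D$. If they do, then lying in $\mathcal L$ and sparing given nodes amounts to avoiding a set of copies. So (F3) lets us test whether $\mathcal L$ is empty and compute $Z$ and $H$.

A good set clearly contains $Z$ and covers $H$. For the converse we use a standard min--max argument for lattices. Let $C\subseteq D$ contain $Z$ and cover $H$. Let $A'$ and $B'$ be the sets of men and women in $D\setminus C$, and suppose first that both are non-empty. For each $a\in A'$ and $b\in B'$, some $X_{ab}\in\mathcal L$ spares $a$ and $b$. By (F1) and (F2), $\mathcal L$ is closed under $\wedge$ and $\vee$, so it contains
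\[ X_a=\bigvee_{b\in B'}X_{ab}\qquad\text{and}\qquad X=\bigwedge_{a\in A'}X_a . \]
By \eqref{eq:minmax}, the level of $a$ in $X_a$ is a maximum of numbers that are all at most $\tau$. The level of $b\in B'$ in $X_a$ is at least her level in $X_{ab}$. So $X_a$ spares $a$ and all of $B'$. Applying \eqref{eq:minmax} again, $X$ spares all of $A'\cup B'$.

If $B'$ is empty, take the meet of matchings that spare the men of $A'$ one at a time. If $A'$ is empty, take the corresponding join. If both are empty, take any member of $\mathcal L$.
\end{proof}

\subsection{Perfect matchings}
\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Use Lemma~\ref{lem:cover} with $D=V$ and $\tau=1$. Every good set is in $\mathcal C$. Conversely, if $M\subseteq F$ is perfect and $C$-popular, then rounding up the function of Lemma~\ref{lem:dual} gives a $1$-certificate for $(M,C)$. So $C$ is good by Lemmas~\ref{lem:cert} and~\ref{lem:stable}.

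If $\mathcal L=\emptyset$ then $\mathcal C=\emptyset$. Otherwise take a member of $\mathcal L$, close all the gaps between its levels, and add a constant so that a chosen node has level $0$. The result lies in $\mathcal L$ and spares that node. Hence $Z=\emptyset$, and $\mathcal C$ is the family of vertex covers of $H$.

Now let $J$ be any bipartite graph, and call the nodes of its two sides men and women. For each man $x$ of $J$ add a woman $x'$. For each woman $y$ of $J$ add two men $y_1,y_2$ and a woman $y_3$. Let $M$ consist of all the edges $(x,x')$, $(y_1,y)$ and $(y_2,y_3)$. The other edges of $G$ are $(y_1,y_3)$ for each $y$, and $(y_2,x')$ for each edge $xy$ of $J$. Every node ranks its partner in $M$ last, and $F=E$.

The nodes of $J$ have degree one in $G$, so $M$ is the only perfect matching. All other edges have weight $1$. Thus every level function has $\lambda(x)\ge\lambda(y)+2$ for each edge $xy$ of $J$, and a $1$-certificate for $(M,C)$ can exist only if $C$ covers $J$. If $C$ covers $J$, put $\lambda(y)=-1$ for $y\in C$ and $\lambda(y)=0$ otherwise. Put $\lambda(y_2)=\lambda(y)+1$. Put $\lambda(x)=2$ for $x\in C$ and $\lambda(x)=1$ otherwise. Giving partners equal levels, we get a $1$-certificate. So $H$ has the same edges as $J$.
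\end{proof}

\subsection{When stable matchings cover all the men}
\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
In both cases of the theorem, a popular matching covers $C$ by Lemma~\ref{lem:size}, and so it is $C$-popular.

Conversely, let $M$ be a $C$-popular matching containing $e$. It covers $A$ by Lemma~\ref{lem:size}. It has an integer level function $\lambda\ge0$ that is $0$ at unmatched women. Indeed, if $C\subseteq A$ we round up the function of Lemma~\ref{lem:dual}. If $\alpha=\beta=0$ then $M$ is perfect, and we round up and add a constant.

Let $f\equiv0$ and $c\equiv L$, where $L>\max\lambda$. By Lemma~\ref{lem:stable}, $(M,\lambda)$ defines a stable matching $X$ of $G[c,f]$. Let $S$ be a stable matching of $G$, and let $S_j$ consist of the level $j$ copies of its edges. As $S$ covers $A$, the matching $S_0$ is stable in $G[c,f]$. By (F1), $M$ and $S$ leave the same set $W$ of women unmatched. Put $t=\lambda(a^*)$.

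{\em Case 1: $t=0$, and $a^*$ likes $b^*$ at least as much as $S(a^*)$.} Then $X\wedge S_0$ contains a copy of $e$, and all its levels are $0$. These levels are a $0$-certificate with no critical nodes, so $e$ is popular.

{\em Case 2: otherwise.} Put $j=t$ if $a^*$ prefers $S(a^*)$ to $b^*$, and $j=t-1$ if he does not. Then $0\le j<L$, and $a^*$ ranks his copy in $X$ weakly between his copies in $S_j$ and $S_{j+1}$. After $W$ is deleted, $X$, $S_j$ and $S_{j+1}$ are all stable, and so is
\[ Y=(X\wedge S_{j+1})\vee S_j . \]
The matching $Y$ contains a copy of $e$, and $\lambda_Y=\max(\min(\lambda,j+1),j)$. Define $\lambda'=\lambda_Y-j$ on $V\setminus W$ and $\lambda'=0$ on $W$. All its values are $0$ or $1$.

To see that $\lambda'$ is a level function for the image of $Y$ in $G$, it remains to check the edges $(a,w)$ with $w\in W$. Since $w$ is unmatched in $M$, we have $0\le\wt_M(a,w)\le-\lambda(a)\le0$. So $\lambda(a)=0$, which gives $\lambda'(a)=0$, and $a$ prefers $M(a)$ to $w$. He also prefers $S(a)$ to $w$, because $S$ is stable. His partner in $Y$ is one of these two women, so $(a,w)$ has weight $0$, as required. Thus $\lambda'$ is a $1$-certificate with no critical nodes, and $e$ is popular.
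\end{proof}

\subsection{When stable matchings cover all the women}
\begin{proof}[Proof of Theorem~\ref{thm:women}]
Let $\Gamma=G[c,f]$ with $c\equiv n$ and $f\equiv-n$, and let $e_0=(a^*,b^*,0)$. Call a matching $X$ of $\Gamma$ {\em valid} if it contains $e_0$, covers $B$, and is not blocked by any copy both of whose ends it covers. By Lemma~\ref{lem:stable}, the last condition says that its levels form a level function on the subgraph induced by the matched nodes.

Suppose a $C$-popular matching contains $e$. It covers $B$ by Lemma~\ref{lem:size}. Round down the function of Lemma~\ref{lem:dual}, close all gaps, and add a constant so that $a^*$ has level $0$. This gives a valid matching. Conversely, given a valid matching, let $C$ be its set of matched men. Raise the levels of the matched nodes by $n+1$ and give level $0$ to the unmatched men. All women now have level at least $1$, so this is a $0$-certificate, and $e$ is $C$-popular. It therefore suffices to search for a valid matching.

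A {\em threat} is a copy $(a,b^*,i)$ with $a\ne a^*$ that $b^*$ prefers to $e_0$, or a copy $(a^*,b,i)$ with $b\ne b^*$ that $a^*$ prefers to $e_0$. Obtain $\Gamma'$ from $\Gamma$ by deleting $a^*$ and $b^*$, and then every copy that one of its ends ranks below a threat incident to that end. Compute a stable matching $Y$ of $\Gamma'$. This takes $O(nm)$ time. We show that a valid matching exists exactly when $Y$ covers $B\setminus\{b^*\}$.

Suppose $Y$ does so. A node covered by $Y$ prefers its copy in $Y$ to every threat incident to it, and hence to every copy deleted on its account. A blocking copy at $a^*$ or $b^*$ would have to be a threat. As no copy of $\Gamma'$ blocks $Y$, the matching $Y\cup\{e_0\}$ is valid.

Now suppose $X$ is valid but $Y$ misses a woman $b_0\ne b^*$. The matching $X'=X\setminus\{e_0\}$ lies in $\Gamma'$, since otherwise a threat with both ends matched would block $X$. The component of $b_0$ in $X'\oplus Y$ is a path $b_0,a_1,b_1,a_2,\dots$ that starts with a copy of $X'$. Assume that $b_i$ prefers $X'$ to $Y$, as $b_0$ does. Since $Y$ is stable, $a_{i+1}$ prefers $Y$ to $X'$, so he has a partner $b_{i+1}$ in $Y$. Both he and $b_{i+1}$ are covered by $X'$, so by validity $b_{i+1}$ prefers $X'$ to $Y$. Hence the path never ends, a contradiction.
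\end{proof}

\section{The Hardness Results}\label{sec:hard}
We reduce from {\sc Partitioned Subgraph Isomorphism}. Its input is a graph $P$ on $\{1,\dots,k\}$ and a graph $J$ whose vertices are partitioned into $V_1,\dots,V_k$. The task is to pick $u_i\in V_i$ for each $i$ so that $u_iu_j\in E(J)$ whenever $ij\in E(P)$. For complete $P$ this is {\sc Multicoloured Clique}, which is \NP-hard, and \Wone-hard with parameter $k$ \cite{FHRV09}. Marx \cite{Marx10} proved that, under ETH, the problem cannot be solved in $\psi(P)\,|V(J)|^{o(r/\log r)}$ time, where $r=|E(P)|$. Isolated vertices of $P$ can be removed, so this bound holds for patterns without them.

The {\em classes} are the sets $V_i$ and, for each $ij\in E(P)$, the set of edges of $J$ between $V_i$ and $V_j$. Their members are called {\em items}. We may assume that no class is empty and that $|V_1|\ge2$. Let there be $\kappa$ classes and $T$ items. A {\em selection} picks one item from each class. It is {\em consistent} if both ends of every picked edge are picked. The input is a yes-instance exactly when a consistent selection exists.

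\subsection{The construction}
The instance $G_0$ has men $a^*$ and $a_0$, a man $s_I$ for each class $I$, and a man $d_t$ for each item $t$. It has a woman $b^*$, and a woman $w_t$ for each item $t$. In the lists below, $u$ is a vertex item, $h=uv$ is an edge item, $I(t)$ is the class of $t$, and a bracket stands for its members in any order.
\begin{center}
\begin{tabular}{lll@{\qquad\qquad}lll}
$a^*$ &:& $[\text{all }w_t],\ b^*$ & $b^*$ &:& $[\text{all }s_I],\ a^*,\ a_0$\\
$s_I$ &:& $[w_t: t\in I],\ b^*$ & $w_u$ &:& $s_{I(u)},\ a^*,\ d_u$\\
$d_u$ &:& $[w_h: h\ni u],\ w_u$ & $w_h$ &:& $s_{I(h)},\ a^*,\ d_h,\ [d_u,d_v]$\\
$d_h$ &:& $w_h$ &&&\\
$a_0$ &:& $b^*$ &&&
\end{tabular}
\end{center}
We extend $G_0$ in two ways.
\begin{itemize}
\item {\bf The instance $G_1$:} Add a woman $z$ whose only neighbour is $a^*$. He ranks her last.
\item {\bf The instance $G_2$:} For $i=1,\dots,R$, add a man $p_i$ with list $q_i$ and a woman $q_i$ with list $a^*,p_i$. Append these women to the list of $a^*$. The number $R$ is chosen later.
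\end{itemize}
Match each $s_I$ to his first choice, $a^*$ to his best remaining $w_t$, and $a_0$ to $b^*$. Match every other $w_t$ to $d_t$, and each $q_i$ to $p_i$. Every woman whom a man prefers to what he gets has a partner she likes better than him, so this matching is stable. It covers all the women except $z$. Hence $\alpha=\kappa+1$ in both instances, while $\beta=1$ in $G_1$ and $\beta=0$ in $G_2$.

\subsection{Correctness of the reduction}
\begin{lemma}\label{lem:yes}
Given a consistent selection, let $C=\{d_t: t\text{ is not picked}\}$. Then $e$ is $C$-popular in $G_1$ and in $G_2$.
\end{lemma}
\begin{proof}
Let $M$ consist of $e$, the edges $(s_{I(t)},w_t)$ for picked $t$, the edges $(d_t,w_t)$ for unpicked $t$, and, in $G_2$, all $(p_i,q_i)$. Give level $1$ to $d_t$ and $w_t$ for unpicked $t$, and level $0$ to all other nodes.

An edge of weight $1$ joins $a^*$ or some $s_I$ to the woman of an unpicked item, so its level difference is $1$. An edge with negative level difference would join $d_u$ to $w_h$, where $h$ is picked and its end $u$ is not. By consistency there is no such edge. So the levels form a $0$-certificate for $(M,C)$.
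\end{proof}

\begin{lemma}\label{lem:no}
Let $M\ni e$ be a matching of $G_1$ or $G_2$. Suppose it has an integer level function $\lambda$ that is $0$ at unmatched nodes and satisfies $\lambda(a^*)\le0$. Then there is a consistent selection, and $\lambda(d_u)\ge1$ for each vertex item $u$ that it does not pick.
\end{lemma}
\begin{proof}
The man $a_0$ is unmatched and $\wt_M(a_0,b^*)=0$. So $\lambda(b^*)\ge0$, and hence $\lambda(a^*)=\lambda(b^*)=0$.

The woman $b^*$ labels each edge $(s_I,b^*)$ with $+1$. If $s_I$ were unmatched, this edge would have weight $1$ and both its ends would have level $0$. So $s_I$ is matched to some $w_t$ with $t\in I$, and we pick this $t$. The same edge now has weight $0$, which gives $\lambda(w_t)=\lambda(s_I)\le0$.

If $t$ is not picked, then $(a^*,w_t)$ has weight $1$. So $\lambda(w_t)\ge1$, and in particular $w_t$ is matched. For an unpicked vertex item $u$, the partner of $w_u$ can only be $d_u$, so $\lambda(d_u)\ge1$. Let $h$ be an edge item at $u$. The man $d_u$ prefers $w_h$ to $w_u$, so $\wt_M(d_u,w_h)\ge0$ and $\lambda(w_h)\ge1$. Therefore $h$ is not picked, and the selection is consistent.
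\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
{\em Part 1.} The problem is in \NP\ by Lemmas~\ref{lem:cert} and~\ref{lem:round}. Suppose $e$ lies in a $C$-popular matching $M$ of $G_1$ for some $C\subseteq V$. Let $\lambda$ be the function of Lemma~\ref{lem:dual}, rounded down. The woman $z$ is unmatched and $\wt_M(a^*,z)=0$, so $\lambda(a^*)\le0$. By Lemma~\ref{lem:no}, a consistent selection exists. Lemma~\ref{lem:yes} gives the converse with $C\subseteq A$, so the reduction is correct for both choices of $K$. It takes polynomial time, and $\alpha=k+r+1$. When $P$ has no isolated vertices, $r\le\alpha\le3r+1$. The three lower bounds follow.

{\em Part 2.} In $G_2$ a solution always exists. To see this, match $e$, all $(p_i,q_i)$ and all $(d_t,w_t)$, and let the matched men be critical. Give level $2$ to all $d_t$ and $w_t$, level $1$ to the other matched nodes, and level $0$ to the unmatched men. This is a $0$-certificate.

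Let $G_0$ have $N$ nodes. For a yes-instance, Lemma~\ref{lem:yes} gives a solution $C\subseteq A$ with $|C|\le N$. Now suppose $e$ lies in a $C$-popular matching $M$ with $C\subseteq V$ and $|C|<R$. Take $\lambda$ from Lemma~\ref{lem:dual}, and choose $p_i\notin C$. The nodes $p_i$ and $q_i$ cannot both be unmatched, so $(p_i,q_i)\in M$. As $\wt_M(a^*,q_i)=0$, we get $\lambda(a^*)\le\lambda(p_i)\le\frac12$. Lemma~\ref{lem:no}, applied to $\lfloor\lambda\rfloor$, yields a consistent selection. So for a no-instance every solution has size at least $R$.

Choose $R=(3N)^{\lceil1/\varepsilon\rceil}$. Then $n=N+2R\le3R$ and $n^\varepsilon>3N$, so $Nn^{1-\varepsilon}<n/3\le R$. An $n^{1-\varepsilon}$-approximation would therefore distinguish the two cases.
\end{proof}

\begin{remark}\label{rem:count}
Let $P$ have $k\ge1$ vertices and no edges, and let each class have $\ell\ge2$ items. Then $G_1$ has $n=2k\ell+k+4$ and $\alpha=k+1$, and all $\ell^k$ selections are consistent. The sets given by Lemma~\ref{lem:yes} are distinct and have the same size. By Lemmas~\ref{lem:dual} and~\ref{lem:no}, every solution contains one of them. So there are $\ell^k$ inclusion-minimal solutions, and an interval of solutions contains at most one. For fixed $\alpha$, this requires $\Omega(n^{\alpha-1})$ intervals.
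\end{remark}

\subsection{Maximum matchings}
\begin{proof}[Proof of Theorem~\ref{thm:maximum}]
From $G_0$ delete $a_0$ and all the edges $(s_I,b^*)$. For $i=1,\dots,T$, add a man $p_i$ with list $b^*,q_i$ and a woman $q_i$ with list $p_i$. The list of $b^*$ becomes $p_1,\dots,p_T,a^*$. The edges $e$, $(p_i,q_i)$ and $(d_t,w_t)$ cover all the women. Hence the maximum matchings are the matchings that cover all the women, and each of them contains all $(p_i,q_i)$ and $e$. We show that a set of at most $T-\kappa$ critical nodes suffices exactly when a consistent selection exists.

Given a consistent selection, define $M$ and $C\subseteq A$ as in Lemma~\ref{lem:yes}, with all $(p_i,q_i)$ in $M$. Then $M$ is maximum and $|C|=T-\kappa$. Give level $-\frac12$ to all $p_i$ and $q_i$, level $\frac32$ to $d_t$ and $w_t$ for unpicked $t$, level $\frac12$ to the other matched nodes, and level $0$ to the unmatched men. The edges of weight $1$ are the edges $(p_i,b^*)$ and some edges from $a^*$ or an $s_I$ to women of unpicked items. All of these have level difference $1$. By consistency, no edge has negative level difference. So $M$ is $C$-popular by Lemma~\ref{lem:dual}.

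Conversely, let a maximum matching $M$ be $C$-popular, where $C\subseteq V$ and $|C|\le T-\kappa$. Take $\lambda$ from Lemma~\ref{lem:dual}. Some $q_i$ is outside $C$, so $\lambda(p_i)\ge-\frac12$. As $\wt_M(p_i,b^*)=1$, we get $\lambda(a^*)\ge\frac12$. Call $t$ picked if $w_t$ is matched to $s_{I(t)}$. For unpicked $t$ we have $\wt_M(a^*,w_t)=1$, so $\lambda(w_t)\ge\frac32$ and the partner of $w_t$ is in $C$.

At most one item of each class is picked, so at least $T-\kappa$ items are unpicked. It follows that exactly one item of each class is picked, and that $C$ consists of the partners of the women of unpicked items. In particular no $s_I$ is critical, so $\lambda(w_t)\le\frac12$ for picked $t$. If a vertex item $u$ is unpicked, then $(d_u,w_u)\in M$. Each edge item $h$ at $u$ then has $\wt_M(d_u,w_h)\ge0$, so $\lambda(w_h)\ge\frac32$ and $h$ is unpicked. Thus the selection is consistent.
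\end{proof}

\end{document}
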